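# Minimax Diesel Use of Internet Data Centers Under Coordinated Power Outages

Claude

*Autonomous unpublished manuscript*

**Abstract** Outages caused by cyber attacks are usually described region by region, through a mean time to attack and a repair-time law. These statistics leave an attacker free to coordinate the times and lengths of outages across regions. We ask how much diesel such an attacker can force on data centers that have batteries and can reroute workload, and how much of it foresight would save. We assume a steady workload, no wind, lossless batteries, and a linear diesel cost that is the same per unit of work at all sites. For a single attack campaign that starts with full batteries, we find an exact saddle point. An online algorithm that knows only the regional statistics has the same worst-case expected diesel use as a clairvoyant operator with the same batteries. For recurring attacks with finite mean repair times, the same holds to first order in the attack rate. If diesel prices differ across sites by a factor $\kappa$, foresight is worth at most a factor $\kappa$ in the single-campaign game, and this is attained.

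**Keywords** Internet data centers · Power outages · Coordinated attacks · Energy storage · Online algorithms

## 1 Introduction

When its main grid fails, an Internet data center (IDC) can draw on its battery, send requests elsewhere, or run diesel generators. Jiang, Yu and Cao [1] study this choice for IDCs in independent electric regions. Following [2], they describe cyber attacks on each region by a mean time to attack (MTTA) and a mean time to recover (MTTR). Their Lyapunov algorithm needs no statistics, and its cost guarantee is proved for inputs that are i.i.d. over slots.

An attacker, however, need not treat electrically independent regions independently. Take two sites without batteries, each able to carry the whole workload, with the values MTTA $=876$ h and MTTR $=8$ h used in [1]. Independent outages force about 0.7 h of generator operation per year. Simultaneous outages force about 79 h, although each region's outage record has the same law in both cases.

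This raises the question studied here. *Given the outage statistics of each region, what is the most damaging coordinated attack, and what does the operator lose by not foreseeing it?* When the statistics differ, the regions cannot always fail together. The attacker might stagger the outages to drain certain batteries first, or to conceal which region will recover next. The operator must decide which batteries to spare before learning this.

Static optimization with known marginals is well understood. For supermodular costs, the worst joint law drives all coordinates by one random variable [3, 4]; see [5, 6] for further developments. In those models, decisions are taken either before the scenario or after all of it is revealed. They therefore suggest the worst attack on a clairvoyant operator, but they do not give an online policy. Risk bounds for coordinated attacks on distribution terminals appear in [7].

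In storage control, foresight is generally valuable [8–10]. The closest positive results that we know come from scheduling. Dertouzos and Mok [11] showed that jobs that are feasible on identical processors when released together can be scheduled online for any release times. Service-curve scheduling [12] gives related guarantees on a single link. For recurring jobs on several processors, no online scheduler is optimal [13]. Our problem adds unknown outage lengths, routing restrictions, and losses that must be minimized because they cannot be avoided.

Under the assumptions stated in the abstract, our contributions are as follows.

- We prove that any routing timetable prepared for a simultaneous blackout can be honored online, at each site according to its own elapsed downtime. This extends the guarantee of [11] to arbitrary routing graphs, entire cumulative load curves, and clocks that an adversary can stop and restart.
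- For a single campaign, we give a saddle point computed by network flows. The online and clairvoyant worst-case values coincide, with no extra battery capacity, for every nondecreasing convex function of total diesel use.
- For recurring attacks with rates at most $\varepsilon$ and fixed finite-mean repair laws, we determine both values up to $o(\varepsilon)$. For geometric repair times, the error is $O(\varepsilon^2\log(1/\varepsilon))$.
- We show that the single-campaign result needs both the statistics and the common diesel price. Without the statistics, the loss can be exponential in the battery size. With price ratio $\kappa$, the tight factor is $\kappa$.

Section 2 gives the model, and Sect. 3 formulates the problem and designs the algorithm. Section 4 contains the analysis and examples, and Sect. 5 concludes.

## 2 System Model

Time is divided into slots $t=1,2,\dots$. There are $N$ sites, each consisting of an IDC and its microgrid. Site $i$ is connected to the main grid of region $i$.

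### 2.1 Models Related to Workload

Front-end server $f$ receives workload $R_f$ in each slot and may send it to a given subset of the sites. A *routing* is a family $\lambda_{f,i}\ge 0$, supported on the permitted pairs, such that

$$\sum_i\lambda_{f,i}=R_f,\qquad x_i:=\sum_f\lambda_{f,i}\le c_i. \tag{1}$$

Here $c_i$ is the largest load that meets the delay requirement at site $i$. Let $\Lambda$ be the set of resulting load vectors $x$. It is compact and convex, and we assume that it is nonempty.

With the fewest active servers, and with their number relaxed to be real, the power consumption in [1] is affine in $x_i$. We measure energy at each site in units of the work it supports, so load $x_i$ consumes energy $x_i$. A constant term can be represented by a front end that reaches only site $i$, with $c_i$ enlarged accordingly.

### 2.2 Models Related to Microgrids

The battery level satisfies $0\le E_i(t)\le B_i$, and $E_i(1)=B_i$. While region $i$ is up, the grid carries the load, and $\delta$ consecutive up slots suffice to refill the battery. While it is down,

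$$E_i(t+1)\le E_i(t)-x_i(t)+y_i(t),$$

where $y_i(t)\ge0$ is the diesel energy. Two consequences will be used repeatedly.

**(B1)** If site $i$ serves total load $P$ during one outage, it uses at least $(P-B_i)^+$ diesel in that outage.

**(B2)** Suppose that site $i$ starts full and uses diesel only for load that its battery cannot cover. If it serves total load $P$ in its down slots, it uses at most $(P-B_i)^+$ diesel. Indeed, by the time any diesel is used, the battery has delivered at least $B_i$.

### 2.3 Models Related to Main Grids

Let $A_t$ be the set of regions that are down in slot $t$. We consider two attack models.

**Recurring attacks.** Region $i$ is up in slot 0. After each up slot, an outage begins with probability $\alpha_i=1/\mathrm{MTTA}_i$. Its length is a copy of an integer random variable $D_i\ge1$ with mean $\tau_i=\mathrm{MTTR}_i<\infty$, and the slot after it is up. Within one region, all these draws are independent. An *admissible attack* is any joint law of the $N$ processes with these marginals. Put

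$$u_i(a)=\alpha_i\Pr\{D_i\ge a\},\qquad a=1,2,\dots. \tag{2}$$

Region $i$ is down in a given slot with probability at most $\sum_a u_i(a)=\alpha_i\tau_i$.

**Single campaign.** Nonincreasing summable sequences $u_i(a)\in[0,1]$ are given. An *admissible campaign* is a random finite sequence $A_1,A_2,\dots$ in which the total downtime $n_i$ of region $i$ satisfies $\Pr\{n_i\ge a\}=u_i(a)$. The timing is unrestricted, and a region may fail several times.

### 2.4 Cost Model

The cost in slot $t$ is $\sum_i y_i(t)$. An *online* operator knows the regional statistics and sees $A_1,\dots,A_t$ before acting in slot $t$. A *clairvoyant* operator sees the whole sequence in advance. Both have the same equipment.

### 2.5 Scope of the Models

**Prices.** If grid energy has one price per unit of work and diesel has one higher price, minimizing diesel minimizes the bill, up to the value of the final battery contents. We omit the time-varying prices, electricity sales, per-use battery costs and nonlinear generator costs of [1].

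**Wind and workload.** Our upper bounds remain valid with any wind and with any workloads below $R_f$, since the routings can be scaled down. The lower bounds concern calm weather and workload $R_f$.

**Discharge limits.** A limit $d_i<c_i$ can be represented by splitting site $i$. One part has capacity $d_i$ and battery $B_i$, and the other has capacity $c_i-d_i$ and no battery. In one outage the physical battery covers at most $\min\{B_i,\sum_t\min(x_i(t),d_i)\}$, which gives (B1) for the two parts together when the first is loaded first. The attacks in Theorems 3 and 4 treat regions with equal statistics identically, so both theorems carry over.

## 3 Problem Formulation and Algorithm Design

For recurring attacks, let $J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E\sum_i y_i(t)$. The operator's problem and its clairvoyant counterpart are

$$\text{(P1)}\qquad J^{\rm on}=\inf_{\text{online}}\ \sup_{\text{attack}}J,\qquad\qquad J^{\rm cl}=\sup_{\text{attack}}\ \inf_{\text{clairvoyant}}J.$$

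Clearly $J^{\rm cl}\le J^{\rm on}$. The single-campaign game is defined in the same way, with expected total diesel in place of $J$. We first solve a relaxed problem in which all outages begin together.

### 3.1 Relaxed Problem

A *timetable* is a sequence $\pi=(\pi^1,\pi^2,\dots)$ in $\Lambda$. Define

$$P_i^\pi(n)=\sum_{a=1}^n\pi_i^a,\qquad \phi_i^\pi(n)=\bigl(P_i^\pi(n)-B_i\bigr)^+,\qquad \Gamma(\ell)=\min_\pi\sum_i\phi_i^\pi(\ell_i).$$

By (B1) and (B2), $\Gamma(\ell)$ is the clairvoyant optimum when the batteries are full and outages of lengths $\ell_1,\dots,\ell_N$ begin in the same slot.

For $s\in(0,1)$, let

$$\ell_i(s)=\#\{a:u_i(a)>s\}.$$

If $U$ is uniform on $(0,1)$, then $\Pr\{\ell_i(U)\ge a\}=u_i(a)$. The *synchronized campaign* draws $U$ and keeps region $i$ down in slots $1,\dots,\ell_i(U)$. The relaxed problem is

$$\text{(P2)}\qquad J^{\rm rel}=\min_\pi\ \sum_i\mathbb E\,\phi_i^\pi(\ell_i(U)).$$

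The next theorem shows that one timetable is optimal for every value of $U$. Its proof uses the classical method of lexicographically maximum flows [14].

**Theorem 1** *There is a timetable $\pi^*$ such that*

$$\sum_i\phi_i^{\pi^*}(\ell_i(s))=\Gamma(\ell(s))\quad\text{for all }s\in(0,1). \tag{3}$$

*Consequently, $J^{\rm rel}=\int_0^1\Gamma(\ell(s))\,ds$.*

*Proof* Fix a horizon $L$ and let $R=\sum_fR_f$. For each $a\le L$, create source nodes $(f,a)$ with supply $R_f$ and site nodes $(i,a)$ with throughput limit $c_i$. Join them according to the permitted pairs. Each node $(i,a)$ has an uncapacitated arc to a battery node $i$, whose exit to the sink has capacity $B_i$. It also has its own uncapacitated exit to the sink, which is initially closed.

Compute a maximum flow. Then open the closed exits in nondecreasing order of $u_i(a)$, restoring maximality by shortest augmenting paths after each opening. Such a path ends when it reaches the sink, so the flow through an exit never decreases. At the end all supply is routed, because $\Lambda\neq\emptyset$. Let $\pi_i^a$ be the final flow through $(i,a)$, and let $z_i(a)$ be the final flow through its own exit.

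Fix $s$ and put $\ell_i=\min\{\ell_i(s),L\}$. At some stage, the opened exits are exactly those with $a>\ell_i$. Take a timetable attaining $\Gamma(\ell)$ and delete the load that it supplies by diesel. What remains is a feasible flow for this stage, of value $LR-\Gamma(\ell)$.

The battery exits and the exits with $a>\ell_i$ therefore carry at least this amount in the final flow. Hence

$$\sum_i\sum_{a\le\ell_i}z_i(a)\le\Gamma(\ell).$$

Since $P_i^\pi(\ell_i)\le B_i+\sum_{a\le \ell_i}z_i(a)$, we obtain $\sum_i\phi_i^\pi(\ell_i)\le\Gamma(\ell)$. The reverse inequality holds by the definition of $\Gamma$.

Extend $\pi$ beyond $L$ by repeating $\pi^L$. By compactness of $\Lambda$, these timetables have an entrywise convergent subsequence as $L\to\infty$. Each $\ell(s)$ is finite, so the limit satisfies (3). ∎

### 3.2 Proposed Operation Algorithm

In a staggered attack, sites reach different positions in the timetable at the same moment. The loads promised at those positions may be too small to carry the workload together. The algorithm deals with this as follows:

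- it stores a timetable for a total blackout beginning now;
- it routes the current workload and revises the timetable at the same time;
- the revision advances the commitments to down sites by one slot and preserves the commitments to up sites.

Given the stored timetable $\pi$ and the down set $A$, the step to be solved is

$$\text{(P3)}\qquad\text{find }x\in\Lambda\text{ and a timetable }\tilde\pi\text{ such that, for all }n\ge0,$$

$$x_i+P_i^{\tilde\pi}(n)\le P_i^\pi(n+1)\quad(i\in A), \tag{4}$$

$$P_i^{\tilde\pi}(n)\le P_i^\pi(n)\quad(i\notin A). \tag{5}$$

---

**Algorithm 1: Operation under coordinated outages**

1. Set $\pi\leftarrow\pi^*$. Repeat steps 2–5 for each slot $t$.
2. Observe $A_t$ and solve P3 for $(\pi,A_t)$.
3. Route the workload according to $x$, and set $\pi\leftarrow\tilde\pi$.
4. Recharge at up sites. At down sites, use the battery first and diesel for the remainder.
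5. (Recurring attacks only.) If no region was down in the last $\delta$ slots, *restart* by setting $\pi\leftarrow\pi^*$.

---

### 3.3 Solution

P3 is always feasible. The reason is the following flow version of the multiple exchange property of matroid bases [15].

**Lemma 1** *For any $v,w\in\Lambda$ and any set $A$ of sites, there are $v',w'\in\Lambda$ with*

$$v'+w'=v+w,\qquad w'_i\le v_i\ \ (i\in A),\qquad v'_i\le v_i\ \ (i\notin A).$$

*Proof* Choose routings $\lambda^v$ and $\lambda^w$ for $v$ and $w$. View $\lambda^w-\lambda^v$ as a flow, directed from $f$ to $i$ where it is positive and from $i$ to $f$ where it is negative. It is conserved at every front end, and its net inflow at site $i$ is $w_i-v_i$.

Decompose it into directed cycles and directed paths, each path leading from a site with $w_i<v_i$ to a site with $w_i>v_i$. Let $g$ be the signed sum of the paths that end outside $A$. Let $w'$ and $v'$ be the load vectors of $\lambda^v+g$ and $\lambda^w-g$, respectively.

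The front-end totals are unchanged. Every routing entry and every site load lies between its two original values. Thus $v',w'\in\Lambda$, and their sum is $v+w$.

If $i\in A$, no selected path ends at $i$, so $w'_i\le v_i$. If $i\notin A$ and $w_i>v_i$, all paths ending at $i$ are selected, so $v'_i=v_i$. If $i\notin A$ and $w_i\le v_i$, then $v'_i\le\max\{v_i,w_i\}=v_i$. ∎

Repeated exchanges move one routing from the end of the timetable to the present slot.

---

**Algorithm 2: Solving P3 up to horizon $L$**

1. Set $w^L=\pi^{L+1}$.
2. For $a=L,\dots,1$, apply Lemma 1 to $(v,w)=(\pi^a,w^a)$, and set $(\tilde\pi^a,w^{a-1})=(v',w')$.
3. Set $\tilde\pi^a=\pi^a$ for $a>L$. Return $x=w^0$ and $\tilde\pi$.

---

To verify the procedure, fix $0\le n\le L$. Summing $\tilde\pi^a+w^{a-1}=\pi^a+w^a$ over $a\le n$ gives

$$x_i+P_i^{\tilde\pi}(n)=P_i^\pi(n)+w_i^n.$$

For $i\in A$ we have $w_i^n\le\pi_i^{n+1}$, which proves (4). For $i\notin A$ we have $\tilde\pi_i^a\le\pi_i^a$, which proves (5).

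If $\pi$ is constant after position $L$, then so is $\tilde\pi$, and (4) and (5) extend to all $n$. For a general $\pi$, take an entrywise convergent subsequence of the outputs as $L\to\infty$. Its limit solves P3.

In an implementation, one may start from the horizon-$L$ timetable in the proof of Theorem 1. Each slot then requires $L$ path decompositions. The P2 objective of this timetable exceeds $J^{\rm rel}$ by at most $\sum_ic_i\sum_{a>L}u_i(a)$, which is zero when downtimes are bounded by $L$.

## 4 Analysis and Examples

### 4.1 Analysis

We begin with a guarantee that holds on every sample path. Let $n_i(t)$ be the number of down slots of region $i$ up to slot $t$, and let $S_i(t)$ be the load that site $i$ serves in them.

**Theorem 2** *Run Algorithm 1 without restarts, from full batteries and any initial timetable $\pi$. For every sequence $A_1,A_2,\dots$, every site $i$ and every $t$,*

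$$S_i(t)\le P_i^\pi(n_i(t)).$$

*In particular, site $i$ uses at most $\phi_i^\pi(n_i(t))$ diesel up to slot $t$, whatever happens in the other regions.*

*Proof* Let $\pi(t)$ be the timetable stored after slot $t$. We show by induction that

$$S_i(t)+P_i^{\pi(t)}(n)\le P_i^\pi(n_i(t)+n)\quad\text{for all }n\ge0. \tag{6}$$

For $t=0$ this is an equality. If $i\notin A_t$, then $S_i$ and $n_i$ do not change, and (5) preserves (6). If $i\in A_t$, then (4) and the induction hypothesis give

$$S_i(t)+P_i^{\pi(t)}(n)\le S_i(t-1)+P_i^{\pi(t-1)}(n+1)\le P_i^\pi(n_i(t)+n).$$

Now take $n=0$ in (6) and apply (B2). ∎

To see the connection with [11], take $c_i=1$ and one unrestricted front end with workload $N-m$. The unused capacity $1-x_i$ is then the service given to job $i$ on $m$ identical processors, and a job is released when its region goes down.

The bound for each site depends only on that site's own downtime. Its expectation is therefore unaffected by coordination, and this settles the single-campaign game.

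**Theorem 3** *Let $Y$ be the total diesel use in a single campaign, and let $\psi$ be nondecreasing and convex.*

1. *Under Algorithm 1, every admissible campaign satisfies $\mathbb E\psi(Y)\le\mathbb E\psi(\Gamma(\ell(U)))$.*
2. *In the synchronized campaign, every operator, even a clairvoyant one, has $Y\ge\Gamma(\ell(U))$.*

*Thus Algorithm 1 and the synchronized campaign form a saddle point for every such $\psi$. For expected diesel use, the online and clairvoyant values both equal $J^{\rm rel}$.*

*Proof* 1. Write $\phi_i=\phi_i^{\pi^*}$. Theorem 2 gives $Y\le\sum_i\phi_i(n_i)$. Since $n_i$ has the law of $\ell_i(U)$, it follows at once that $\mathbb EY\le J^{\rm rel}$.

For general $\psi$, we use the following standard fact [3, 16]. Suppose that $X_i$ and $X_i'$ are integrable and have the same law for each $i$, and that all $X_i'$ are nonincreasing functions of one random variable. Then $\mathbb E\psi(\sum_iX_i)\le\mathbb E\psi(\sum_iX'_i)$ for convex $\psi$. Apply this with $X_i=\phi_i(n_i)\le c_in_i$ and $X_i'=\phi_i(\ell_i(U))$, and use (3).

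2. The operator's realized routings form a timetable. The claim follows from (B1) and the definition of $\Gamma$. ∎

We now turn to P1, with $u_i$ given by (2). Put

$$\varepsilon=\max_i\alpha_i,\qquad\tau=\max_i\tau_i,\qquad\eta(L)=\max_i\mathbb E\bigl[D_i\mathbf 1\{D_i>L\}\bigr].$$

**Theorem 4** *There is a constant $C$, depending only on $N$, $\delta$, $\tau$ and $\max_ic_i$, such that for every integer $1\le L\le\varepsilon^{-1/2}$,*

$$\Bigl(1-\sum_i\frac{\mathrm{MTTR}_i}{\mathrm{MTTA}_i}\Bigr)J^{\rm rel}\le J^{\rm cl}\le J^{\rm on}\le J^{\rm rel}+C\varepsilon\bigl(\varepsilon L+\eta(L)\bigr). \tag{7}$$

*Algorithm 1 achieves the upper bound. For a fixed system and fixed repair laws, both values equal $J^{\rm rel}+o(\varepsilon)$ as $\varepsilon\to0$. For geometric repair times, the error is $O(\varepsilon^2\log(1/\varepsilon))$.*

*Proof* **Lower bound.** Draw independent uniform variables $U_1,U_2,\dots$. Whenever region $i$ is up in slot $t-1$, keep it down for exactly $\ell_i(U_t)$ slots starting at $t$, where length zero means no outage. This attack is admissible.

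All regions are up in slot $t-1$ with probability at least $1-\sum_i\alpha_i\tau_i$, and this event is independent of $U_t$. When it occurs, (B1) shows that any operator uses at least $\Gamma(\ell(U_t))$ diesel in the outages that start at $t$. Different values of $t$ concern different outages.

Sum over those $t\le T-m$ for which $\max_i\ell_i(U_t)\le m$, take expectations, and divide by $T$. Letting $T\to\infty$ and then $m\to\infty$ proves the first inequality.

**Upper bound.** Fix an admissible attack, and count the initialization as a restart. All batteries are full at each restart, and no restart occurs during an outage. Charge the diesel used in each outage to its starting slot.

Call an outage *fresh* if it is the first in its region since the latest restart, and *repeated* otherwise. By Theorem 2, a fresh outage of length $n$ in region $i$ costs at most $\phi_i^{\pi^*}(n)$. The expected charge per slot from fresh outages is therefore at most

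$$\sum_i\alpha_i\,\mathbb E\phi_i^{\pi^*}(D_i)=J^{\rm rel}.$$

A repeated outage costs at most $c_i$ times its length. We bound the expected length charged per slot for region $i$. Put $W=2N\delta L$, and consider a repeated outage that starts at $t$.

**Case 1:** *Region $i$ was down in one of the slots $t-W,\dots,t-1$.* This has probability at most $W\varepsilon\tau$. Given the region's own past, an outage starts at $t$ with probability at most $\varepsilon$ and has mean length at most $\tau$. The contribution is at most $W\varepsilon^2\tau^2$.

**Case 2:** *The outage is longer than $L$.* The contribution is at most $\varepsilon\eta(L)$.

**Case 3:** *Neither of the above holds.* The previous outage of region $i$ ended before slot $t-W$, and there has been no restart since. Hence the window $t-W,\dots,t-1$ contains no $\delta$ consecutive slots with all regions up. At least $W/\delta=2NL$ of its slots contain an outage. Region $i$ is up throughout the window, so some other region is down in more than $2L$ of these slots.

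Divide time into blocks of $W$ slots. A block contains at most one start of a Case 3 outage of region $i$, since a second would fall under Case 1. If it contains one, then some region $j$ is down for more than $2L$ slots of the interval $I$ formed by this block and its predecessor. Thus $I$ meets either an outage of $j$ longer than $L$, or at least three outages of $j$.

Summing over possible starting slots, the first event has probability at most

$$\varepsilon\,\mathbb E\bigl[(D_j+2W)\mathbf 1\{D_j>L\}\bigr]\le(1+4N\delta)\,\varepsilon\eta(L).$$

In the same way, some outage of $j$ meets $I$ with probability at most $\varepsilon(\tau+2W)$. For three to do so, the two up periods after the first must each last at most $2W$ slots. This has conditional probability at most $(2W\varepsilon)^2$. These estimates use only the marginal law of region $j$.

A Case 3 outage has length at most $L$. A union bound over $j$ therefore bounds the contribution by

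$$\frac{NL}{W}\Bigl[(1+4N\delta)\,\varepsilon\eta(L)+4W^2(\tau+2W)\,\varepsilon^3\Bigr].$$

Since $\varepsilon L^2\le1$, we have $\varepsilon^3L^3\le\varepsilon^2L$. Adding the three cases over all regions proves (7).

Finally, $J^{\rm rel}\le\varepsilon\tau\sum_ic_i$, so the lower bound is within $O(\varepsilon^2)$ of $J^{\rm rel}$. Finite means imply $\eta(L)\to0$, and the choice $L=\lfloor\varepsilon^{-1/2}\rfloor$ gives the error $o(\varepsilon)$. For geometric repairs, $\eta(L)\le(L+\tau)e^{-L/\tau}$, and we take $L=\lceil\tau\ln(1/\varepsilon)\rceil$ for small $\varepsilon$. ∎

If the attack rates shrink in fixed proportions, $J^{\rm rel}$ is proportional to $\varepsilon$. Hence $J^{\rm on}/J^{\rm cl}\to1$ whenever $J^{\rm rel}>0$.

We do not claim equality at a fixed attack rate, and we do not compute the exact values there. Even for two sites without batteries, that is an optimal coupling problem for two stochastic processes; see [17] for the difficulties of such problems.

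### 4.2 Examples

The following examples are analytical. They show when rerouting helps and why the assumptions are needed.

#### 4.2.1 Unrestricted Routing

Suppose that every front end reaches every site, and let $h=\sum_ic_i-\sum_fR_f$ be the spare capacity. Then

$$\Gamma(\ell)=\max_{\theta=0,1,2,\dots}\Bigl\{\sum_i\bigl(c_i\min\{\ell_i,\theta\}-B_i\bigr)^+-h\theta\Bigr\}. \tag{8}$$

This follows from a cut argument in the style of Horn [18]. To avoid diesel, site $i$ needs $r_i=(c_i\ell_i-B_i)^+$ units of spare capacity during slots $1,\dots,\ell_i$. It can take at most $c_i$ per slot, and each slot supplies $h$. Thus $\Gamma(\ell)$ equals $\sum_ir_i$ minus a maximum flow.

Among cuts that remove the supply of $\theta$ slots, it is best to remove the first $\theta$. The resulting capacity is $h\theta+\sum_i\min\{r_i,c_i(\ell_i-\theta)^+\}$, which gives (8). Substituting (8) into Theorem 1 makes $J^{\rm rel}$ explicit.

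#### 4.2.2 The Value of Rerouting

**Proposition 1** *If $u_1=\dots=u_N$, then $\pi^*$ can be chosen constant, for any batteries, capacities and routing graph. The guarantees of Theorems 3 and 4 are then achieved by one fixed routing.*

*Proof* Every $\ell(s)$ has the form $(n,\dots,n)$. For $n\ge1$, convexity of $\Lambda$ gives

$$\Gamma(n,\dots,n)=n\min_{x\in\Lambda}\sum_i(x_i-B_i/n)^+.$$

Route one slot's workload by a maximum flow, with an exit of capacity $B_i/L$ at site $i$. Raise these capacities successively to $B_i/(L-1),\dots,B_i,\infty$, augmenting each time.

Exit flows never decrease, so the final $x$ maximizes $\sum_i\min\{x_i,B_i/n\}$ over $\Lambda$ for every $n\le L$. Since $\sum_ix_i$ is fixed, it attains the displayed minimum for these $n$. A limit point as $L\to\infty$ does so for all $n$. For a constant timetable, P3 is solved by leaving the routing and the timetable unchanged. ∎

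This construction parallels Fujishige's lexicographically optimal base [19]. The proposition shows that with equal regional statistics, as in the experiments of [1], coordination removes the worst-case benefit of rerouting in the single-campaign game.

Unequal repair times can restore that benefit. Take two sites without batteries, with $c_1=c_2=1$ and workload 1. Then $\Gamma(\ell)=\min\{\ell_1,\ell_2\}$, so

$$J^{\rm rel}=\sum_a\min\{u_1(a),u_2(a)\}.$$

Let $\alpha_1\tau_1=\alpha_2\tau_2=q$. Every fixed routing has P2 objective $q$, and equal repair laws give $J^{\rm rel}=q$. If instead the outages of region 2 last one slot, then $J^{\rm rel}=q/\tau_1$. Rerouting thus gains a factor $\tau_1$ at unchanged availability, because short and long outages cannot be fully aligned.

#### 4.2.3 The Value of Statistics

The next result applies to every policy that uses no outage statistics, including the Lyapunov rule of [1].

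**Proposition 2** *Take three sites with $c_i=1$ and $B_i=B\in\mathbb N$, and one unrestricted front end with workload 2. Fix $\alpha,\rho\in(0,1)$. Two slow regions have $u_i(a)=\alpha\rho^{a-1}$, and one fast region has $u_i(a)=\alpha\rho^{2(a-1)}$. For any online policy that is not told which region is fast, some choice of the fast region gives*

$$\mathbb EY\ \ge\ \tfrac12(1-\rho)^2\rho^{\,2-2B/7}\,J^{\rm rel}$$

*in the synchronized campaign.*

*Proof* Giving load 1 to the fast site and load $1/2$ to each slow site shows that $J^{\rm rel}\le2\alpha\rho^{2B}/(1-\rho)$.

Let $n=\lceil(6B+3)/7\rceil$. If all three regions are down for the first $n$ slots, the policy gives some site an expected total load of at most $2n/3$. Make that region the fast one.

With probability $\alpha(1-\rho)\rho^{2n-1}$, we have $\alpha\rho^{2n}<U<\alpha\rho^{2n-1}$. The fast outage then lasts $n$ slots and the slow outages last $2n$. The slow sites serve an expected load of at least $4n/3+n$. By (B1), their expected diesel use on this event is at least $7n/3-2B\ge1$. The claim follows from $2n-1\le12B/7+2$. ∎

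#### 4.2.4 Unequal Diesel Prices

**Proposition 3** *Let diesel cost $H_i\in[1,\kappa]$ per unit of work at site $i$. In the single-campaign game, the online value is at most $\kappa$ times the clairvoyant value. For every $\kappa\ge1$, this factor is attained with three sites.*

*Proof* By Theorem 3, the online value is at most $\kappa J^{\rm rel}$ and the clairvoyant value is at least $J^{\rm rel}$.

For tightness, take $c_i=1$, an unrestricted workload of 2, batteries $(0,1,0)$ and prices $(1,\kappa,\kappa)$. Put $p=1/\kappa$. Let $n_1=1$. Let $n_2$ equal 2 with probability $p$ and 1 otherwise. Let $n_3$ equal 1 with probability $p$ and 0 otherwise.

If $n_3=0$, a clairvoyant operator loads site 3 fully, and moves the other unit from site 1 to site 2 only when region 1 is down. This costs nothing. If $n_3=1$, it loads site 1 fully, and moves the other unit from site 3 to site 2 only when region 3 is down. This costs 1. The clairvoyant value is therefore at most $p$.

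Now let $A_1=\{1,2\}$, followed with probability $p$ by $A_2=\{2,3\}$. Suppose that an online operator leaves energy $e$ in battery 2 after the first slot. It has then paid at least $e$. If the second slot of the attack occurs, it pays at least $\kappa(1-e)$ more. Its expected cost is at least $e+p\kappa(1-e)=1=\kappa p$. ∎

## 5 Summary

We studied attacks that respect each region's outage statistics while coordinating the regions freely. With a steady workload, no wind, lossless batteries and a common linear diesel price, a synchronized campaign is a worst case, and an online algorithm matches the clairvoyant worst-case value. The reason is that a blackout timetable can be honored according to each site's own downtime under every outage pattern. The result is exact for one campaign and holds to first order for rare recurring attacks. The exact values at a fixed attack rate, and the exact online value for general unequal prices, remain open.
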